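\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{A Tighter Poltyrev Bound for Binary Memoryless Symmetric Channels, with Randomized Evaluation in Time Polynomial in the Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Philosof, Doubchak, Berman and Erez extended Poltyrev's weight-spectrum bound to binary memoryless symmetric channels with a finite output alphabet. Their formula has a cost exponential in the alphabet size. We derive a bound that uses the same data, holds for every output alphabet, and is never larger. For bounded log-likelihood ratios it is strictly smaller unless the earlier bound is already exact; the gain is at most a factor of two. For finite alphabets we then give a randomized algorithm that evaluates either bound to any relative accuracy, however small its value, with a number of real-arithmetic operations polynomial in both the block length and the alphabet size. Exact evaluation of the earlier bound is shown to be \#P-hard.
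\end{abstract}

\section{Introduction}

The maximum-likelihood (ML) error probability of a linear code can rarely be computed, so it is usually bounded in terms of the weight spectrum. Following Gallager \cite{gal}, one applies the union bound only to moderate noise and declares an error otherwise. Poltyrev \cite{pol} carried this out for the binary symmetric channel (BSC), and for the Gaussian channel, where the result is the tangential sphere bound (TSB). See \cite{ss} for a survey, including the Duman--Salehi (DS2) bound, and \cite{kh} for a recent application.

Philosof, Doubchak, Berman and Erez \cite[Thm.~1]{pdbe} treat binary memoryless symmetric (BMS) channels with $q$ outputs by conditioning on the type of the received vector. Their bound, denoted here by $B_0$, is the random-coding union bound \cite{ppv} of a randomly permuted code \cite{sf}. It can be sharpened by the tie-breaking arguments of \cite{hke,ef}, and we denote the result by $B_1$. The cost stated in \cite{pdbe} is $O(n^{2(q+1)})$ at block length $n$. A cheaper variant is also given there, with no guarantee on the loss in tightness.

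The present work improves \cite[Thm.~1]{pdbe} in tightness, in scope and in complexity.

Theorem~\ref{thm:bound} gives a bound $B\le B_1\le B_0$ for every output alphabet. If the log-likelihood ratio (LLR) is bounded, $B$ is strictly smaller than each of $B_0$ and $B_1$, unless that bound equals the true error probability. Always $B\ge B_0/2$. The proof applies the argument of Dawson and Sankoff \cite{ds} and of Kuai, Alajaji and Takahara \cite{kat} to the cosets that meet a likelihood ball. Inequalities of this kind are more commonly used for \emph{lower} bounds on the error probability, as in \cite{cm}.

Theorem~\ref{thm:alg} removes the alphabet size from the exponent of the running time. For finite alphabets, a randomized algorithm evaluates $B$, $B_1$ and $B_0$ within a factor $1+\theta$ in time polynomial in $n$, $q$, $1/\theta$ and $\log(1/p_0)$, where $p_0$ is the least nonzero transition probability. Plain Monte Carlo gives no such guarantee, since the bounds may be exponentially small in $n$. We build on the knapsack counting method of \cite{gkm,svv} and the sampling principle of \cite{klm}. The use of product distributions for counting is in the spirit of \cite{bh}. For $B_0$ and $B_1$, the algorithm extends to continuous outputs, given access to the LLR law and a lower bound on its negative tail.

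\subsection{Notation and Preliminaries}

Let $W$ be a BMS channel, $W(y|1)=W(-y|0)$, where $W$ may be a density. Let $\cC\ne\{0\}$ be a binary linear code of length $n\ge2$ with $S_w$ words of weight $w$. Let $P_e$ be its ML error probability, with ties broken uniformly at random. By symmetry we may take the transmitted word to be zero. Logarithms are natural.

The LLRs $L_i=L(Y_i)$, where $L(y)=\log\frac{W(y|0)}{W(y|1)}$, are i.i.d.\ in $(-\infty,\infty]$. Write $L_i=(1-2Z_i)M_i$, where $M_i=|L_i|$, $Z_i\in\{0,1\}$, and $Z_i$ is a fair coin if $M_i=0$. Channel symmetry gives
\begin{equation}\label{eq:sym}
P(Z_i=1\mid M_i)=1/(1+e^{M_i}).
\end{equation}
Binary vectors are identified with subsets of $[n]=\{1,\dots,n\}$, and $L_A=\sum_{i\in A}L_i$. Put $\alpha_0=0$ and $\alpha_w=S_w/\binom nw$ for $w\ge1$. Define
\begin{equation}
N(\bL,t)=\bigl|\{c\in\cC\setminus\{0\}:L_c\le t\}\bigr|,\qquad
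U(\bL,t)=\sum_{A\subseteq[n]:\,L_A\le t}\alpha_{|A|}.
\end{equation}
The argument $0^-$ means that ``$\le t$'' is replaced by ``$<0$''. A uniform permutation $\Pi$ of the coordinates maps a word of weight $w$ to a uniform $w$-subset. Hence
\begin{equation}\label{eq:perm}
\E_\Pi N(\Pi\bL,t)=U(\bL,t).
\end{equation}

\section{Revisiting the Extended Poltyrev Bound}

Let $\err(\bL)$ be the error probability given $\bL$, and let
\[
\psi(x,y)=\int_0^1\min\{1,(1-v)x+vy\}\,dv .
\]
Break ties by giving each codeword an independent uniform mark in $[0,1]$. If the transmitted word has mark $v$, each tied competitor has a smaller mark with probability $v$. The union bound therefore gives $\err(\bL)\le\psi(N(\bL,0^-),N(\bL,0))$. Define
\[
\varphi_0(\bL)=\min\{1,U(\bL,0)\},\qquad
\varphi_1(\bL)=\psi\bigl(U(\bL,0^-),U(\bL,0)\bigr).
\]
Since $\psi$ is concave, \eqref{eq:perm} yields
\begin{equation}\label{eq:old}
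\E_\Pi\err(\Pi\bL)\le\varphi_1(\bL)\le\varphi_0(\bL).
\end{equation}
Also $\varphi_1\ge\varphi_0/2$, because the integrand defining $\varphi_1$ is at least $v\varphi_0$. As $\Pi\bL$ has the law of $\bL$,
\[
P_e\le B_1\le B_0,\qquad\text{where } B_k=\E\varphi_k(\bL).
\]

Suppose the alphabet is finite and the output contains $\ell_j$ copies of the symbol $j$. Grouping the sets $A$ by their composition $\boldsymbol\mu$ gives, in multinomial notation,
\[
U(\bL,t)=\binom{n}{\boldsymbol\ell}^{-1}\sum_{w\ge1}S_w
\sum_{\boldsymbol\mu:\ \sum_j\mu_jL(j)\le t}
\binom{w}{\boldsymbol\mu}\binom{n-w}{\boldsymbol\ell-\boldsymbol\mu}.
\]
Thus $B_0$ is exactly the bound of \cite[Thm.~1]{pdbe}.

\begin{remark}\label{rem:tsb}
For any output alphabet and any permutation-invariant region $G$, we have $\varphi_0\le\ind_{G^c}+\ind_GU(\bL,0)$. Hence
\[
B_0\le P(\mathbf Y\notin G)+\sum_{c\in\cC\setminus\{0\}}P(\mathbf Y\in G,\ L_c\le0).
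\]
Poltyrev's cone is such a region, so $B_0$ is at most the TSB on the Gaussian channel.
\end{remark}

\section{A Tighter Bound for General BMS Channels}

Let $h(x)=\log(1+e^{-x})$ and $H=\sum_ih(L_i)$. Let $\kappa$ be the piecewise linear interpolation of $j/(j+1)$ at the integers $j\ge0$:
\[
\kappa(u)=\frac{u+j(j+1)}{(j+1)(j+2)},\qquad j=\lfloor u\rfloor .
\]
This function is concave and increasing, and $\frac12\min\{1,u\}\le\kappa(u)\le\min\{1,u\}$. Put $\varphi_2(\bL,t)=\kappa(U(\bL,t))$, and regard $\varphi_0,\varphi_1$ as constant in $t$. For $k=0,1,2$ define
\[
D_k(r)=\E\bigl[e^H\,\ind\{H\le r\}\,\varphi_k(\bL,r-H)\bigr].
\]
These functions are nondecreasing, and depend on the code only through its spectrum.

\begin{thm}[Arbitrary output alphabet]\label{thm:bound}
For every BMS channel and every binary linear code as above,
\begin{equation}\label{eq:B}
P_e\le B\triangleq\int_0^\infty e^{-r}\min\{D_1(r),D_2(r)\}\,dr .
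\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $B_0/2\le B\le B_1\le B_0$.
\item[(b)] If the LLR is bounded and $k\in\{0,1\}$, then $B<B_k$ unless $B_k=P_e$.
\item[(c)] If $P(L_1=0)>0$ and $P(L_1=\infty)>0$, then $B<B_0$.
\end{enumerate}
\end{thm}

\begin{proof}
Define $D(r)=\E[e^H\ind\{H\le r\}\err(\bL)]$. Since $\int_H^\infty e^{H-r}dr=1$,
\begin{equation}\label{eq:layer}
P_e=\int_0^\infty e^{-r}D(r)\,dr,\qquad
B_k=\int_0^\infty e^{-r}D_k(r)\,dr\quad(k=0,1).
\end{equation}
The variable $H$ is invariant under permutations, so \eqref{eq:old} gives $D\le D_1\le D_0$. To prove \eqref{eq:B}, it remains to show that $D\le D_2$.

Condition on the magnitudes $\mathbf M$, and regard $\bL$ and $H$ as functions of $\bz\in\{0,1\}^n$. By \eqref{eq:sym}, $P(\mathbf Z=\bz\mid\mathbf M)=e^{-H(\bz)}$. Hence, for any function $f$,
\begin{equation}\label{eq:ball}
\E\bigl[e^H\ind\{H\le r\}f(\mathbf Z)\mid\mathbf M\bigr]=\sum_{\bz\in\mathcal B_r}f(\bz),
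\qquad \mathcal B_r=\{\bz:H(\bz)\le r\}.
\end{equation}
Since $h(-x)-h(x)=x$, for $H(\bz)<\infty$ we also have
\begin{equation}\label{eq:flip}
H(\bz\oplus A)-H(\bz)=L_A(\bz).
\end{equation}

Consider a coset of $\cC$ that meets $\mathcal B_r$ in $m\ge1$ points. By \eqref{eq:flip}, the decoder can succeed only at minimizers of $H$ on this coset, and the success probabilities of these minimizers sum to one. They all lie in $\mathcal B_r$. So the values of $\err$ at the $m$ points sum to $m-1$.

Again by \eqref{eq:flip}, $N(\bL,r-H)=m-1$ at each of the $m$ points. So the values of $\kappa(N(\bL,r-H))$ at these points also sum to $m\kappa(m-1)=m-1$. Summing over cosets and using \eqref{eq:ball}, we obtain the identity
\begin{equation}\label{eq:ident}
D(r)=\E\bigl[e^H\ind\{H\le r\}\,\kappa(N(\bL,r-H))\bigr].
\end{equation}
Replace $\bL$ by $\Pi\bL$ in \eqref{eq:ident}. Concavity of $\kappa$ and \eqref{eq:perm} then give $D\le D_2$.

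Part (a) follows from \eqref{eq:layer}, since $\varphi_1$ and $\varphi_2$ are at least $\varphi_0/2$ for $t\ge0$.

For (b), let $|L_i|\le\Lambda$ and $r\ge nh(-\Lambda)$. Then $\mathcal B_r=\{0,1\}^n$, so $N(\bL,r-H)=U(\bL,r-H)=|\cC|-1$. By \eqref{eq:ident}, $D_2(r)=D(r)$. If $B=B_k$, then $\min\{D_1,D_2\}=D_k$ almost everywhere, so $D_k(r)=D(r)$ for some such $r$. That is,
\[
\E\bigl[e^H\bigl(\varphi_k(\bL)-\E_\Pi\err(\Pi\bL)\bigr)\bigr]=0.
\]
The integrand is nonnegative by \eqref{eq:old}, so it vanishes almost surely. Thus $B_k=P_e$.

For (c), let $d$ be the minimum distance. With positive probability, $d$ of the LLRs are zero and the others are infinite. On this event $\varphi_0=\alpha_d>0$ and $\varphi_1=\alpha_d/2$. Hence $B\le B_1<B_0$.
\end{proof}

\section{Channel Classes with Explicit Expressions}

\subsection{The BSC}

Let the crossover probability be $\varepsilon\in(0,\frac12)$. Put $P_j=\varepsilon^j(1-\varepsilon)^{n-j}$ for $j\le n$, and $P_{n+1}=0$. For $P_{j+1}<e^{-r}\le P_j$, the set $\mathcal B_r$ is the Hamming ball of radius $j$. At an error pattern of weight $\ell$, the value of $U(\bL,r-H)$ is then
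\[
u(\ell,j)=\binom n\ell^{-1}\sum_{w\ge1}S_w\sum_{\mu:\ \ell+w-2\mu\le j}\binom w\mu\binom{n-w}{\ell-\mu}.
\]
Substitution in \eqref{eq:B} gives
\begin{equation}\label{eq:bsc}
B=\sum_{j=0}^n(P_j-P_{j+1})\min\Biggl\{
\sum_{\ell\le j}\binom n\ell\psi\bigl(u(\ell,\ell-1),u(\ell,\ell)\bigr),\
\sum_{\ell\le j}\binom n\ell\kappa\bigl(u(\ell,j)\bigr)\Biggr\}.
\end{equation}

\subsection{The Binary Erasure Channel}

Let the erasure probability be $\delta$. With $\ell$ erasures, $U(\bL,0^-)=0$, and for all $t\ge0$,
\[
U(\bL,t)=u_\ell\triangleq\sum_w\alpha_w\binom\ell w .
\]
The concave function $\psi(0,\cdot)$ is at least $\kappa$ at the integers, and hence everywhere. Thus $D_2\le D_1$ and
\[
B=\sum_{\ell=0}^n\binom n\ell\delta^\ell(1-\delta)^{n-\ell}\kappa(u_\ell).
\]
The corresponding bound of \cite{pdbe} has $\min\{1,u_\ell\}$ in place of $\kappa(u_\ell)$.

\section{Evaluation in Polynomial Time}

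Time is measured by counting arithmetic operations on real numbers, comparisons, evaluations of $\exp$ and $\log$, and uniform random draws. All roundings below involve integers of polynomial magnitude, and can be done by comparisons. The input is the channel and the spectrum.

\begin{thm}[Finite output alphabet]\label{thm:alg}
Let $W$ be a BMS channel with $q$ outputs and least nonzero transition probability $p_0$, and let $\theta,\beta\in(0,\frac14]$. There is a randomized algorithm that, with probability at least $1-\beta$, returns a number $\hat B$ with
\[
B\le\hat B\le(1+\theta)B.
\]
Its running time is bounded by a fixed polynomial in $n$, $q$, $\log(1/p_0)$, $1/\theta$ and $\log(1/\beta)$. The same holds for $B_0$ and $B_1$.
\end{thm}

The idea is to sample the output together with a competing set $A$. The minimum in $\min\{1,U\}$ is then moved inside the sum over $A$, at a polynomial loss, by means of a small family of product distributions. The first lemma supplies these distributions.

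\begin{lem}\label{lem:prod}
Let $x_1,\dots,x_m$ be real, where $1\le w\le m\le n$. Suppose that
\[
\cS=\Bigl\{A\subseteq[m]:|A|=w,\ \sum_{i\in A}x_i\le t\Bigr\}
\]
is nonempty. Then there are reals $a,s$ with the following property. The random set that contains each $i$ independently with probability $1/(1+e^{sx_i-a})$ equals each member of $\cS$ with probability at least $1/(n^2(n+1)|\cS|)$.
\end{lem}

\begin{proof}
Put $z_i=e^{-sx_i}$, and let $\mu_s(A)\propto\prod_{i\in A}z_i$ be a distribution on the $w$-subsets. We first find $s$ such that
\begin{equation}\label{eq:slice}
\mu_s(A)\ge\frac1{n^2|\cS|}\qquad\text{for all }A\in\cS.
\end{equation}
If $\mu_0(\cS)\ge\frac12$, take $s=0$. Otherwise choose $s>0$ with $\mu_s(\cS)=\frac12$. This is possible because $\cS$ contains all $w$-subsets of least sum, so $\mu_s(\cS)\to1$ as $s\to\infty$.

Generate a set $A(\mathbf u)\sim\mu_s$ from independent uniforms $u_1,\dots,u_m\in[0,1)$ as follows. If $k$ elements remain to be chosen at step $i$, include $i$ when
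\[
u_i<\frac{z_i\sigma_{k-1}}{z_i\sigma_{k-1}+\sigma_k}.
\]
Here $\sigma_k$ is the $k$th elementary symmetric polynomial in $z_{i+1},\dots,z_m$, and $\sigma_{-1}=0$. By Newton's inequalities the sequence $\sigma_k$ is log-concave, so this threshold is nondecreasing in $k$.

Suppose that changing only $u_i$ changes the decision at step $i$. The counters $k$ of the two runs then differ by one. At the next disagreement, it is the run with the larger counter that includes the element. From then on the runs coincide. Such a disagreement must occur, since both counters end at zero. So the two sets differ by one exchange of elements, whose smaller index is $i$.

Let $\partial_i$ consist of the sets outside $\cS$ that arise from a member of $\cS$ by an exchange with smaller index $i$. Then $\sum_i|\partial_i|\le w(m-w)|\cS|\le n^2|\cS|/4$. Pass from $\mathbf u$ to an independent copy $\mathbf u'$ one coordinate at a time. With probability $\frac14$ we have $A(\mathbf u)\in\cS$ and $A(\mathbf u')\notin\cS$. In that case, for some $i$, the set obtained after the $i$th replacement lies in $\partial_i$. Each intermediate set has law $\mu_s$, so
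\[
\frac14\le\sum_i\mu_s(\partial_i)\le\frac{n^2|\cS|}4\max_{A'\notin\cS}\mu_s(A').
\]
As $s>0$, every member of $\cS$ is at least as likely as every nonmember. This proves \eqref{eq:slice}.

Now let $\sigma_k$ refer to all of $z_1,\dots,z_m$. The random set in the statement has size $k$ with probability proportional to $e^{ak}\sigma_k$, and has law $\mu_s$ given that its size is $w$. Choose $e^a=\sigma_{w-1}/\sigma_w$. By log-concavity $w$ is then a most likely size, so it has probability at least $1/(n+1)$.
\end{proof}

The next lemma is a variant of the counting method of \cite{gkm,svv}. We prove it in the form needed here.

\begin{lem}\label{lem:dp}
Let $\Xi_1,\dots,\Xi_n$ be sets of at most $m$ letters each. Each letter $\xi$ has a weight $p(\xi)\in[p_0,1]$, a label $v(\xi)\in\{0,\dots,J\}^3$ and a real cost $x(\xi)$. Let $f$ map $\{0,\dots,nJ\}^3$ into $\{0\}\cup[f_0,1]$. Give the word $(\xi_1,\dots,\xi_n)\in\prod_i\Xi_i$ the mass
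\[
\Bigl(\prod_ip(\xi_i)\Bigr)\,f\Bigl(\sum_iv(\xi_i)\Bigr)\,\ind\Bigl\{\sum_ix(\xi_i)\le t\Bigr\},
\]
and let $F$ be the total mass. For $\theta\in(0,1]$, a number $\hat F\in[F,e^\theta F]$ can be computed deterministically in time polynomial in $n,m,J,1/\theta$ and $\log(1/(p_0f_0))$. If $F>0$, there is a procedure with the same time bound that returns each word with probability exactly equal to its mass divided by $\hat F$, and otherwise aborts. The same holds with ``$<t$'' in place of ``$\le t$''.
\end{lem}

\begin{proof}
Put $F_n(v,x)=f(v)\ind\{x\le t\}$. For $v\in\{0,\dots,(i-1)J\}^3$, let $F_{i-1}(v,x)$ be
\[
\sum_{\xi\in\Xi_i}p(\xi)F_i\bigl(v+v(\xi),x+x(\xi)\bigr)
\]
rounded up to an integer power of $e^{\theta/n}$, with zero left unchanged. Then $\hat F=F_0(0,0)$ lies in $[F,e^\theta F]$.

Each $F_i(v,\cdot)$ is a nonincreasing step function with nonzero values in $[p_0^nf_0,\,e\,m^n]$. Because of the rounding, it has polynomially many steps. The recursion can therefore be carried out by merging lists of breakpoints.

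To sample, start at $(v,x)=(0,0)$. At step $i$, choose $\xi$ with probability $p(\xi)F_i(v+v(\xi),x+x(\xi))/F_{i-1}(v,x)$ and update $(v,x)$. Abort with the remaining probability. The product of these ratios telescopes to the stated value. The case of strict inequality is identical.
\end{proof}

For fixed $\bL$, take letters $d\in\{0,1\}$ at position $i$, with weight $1$, label $(d,0,0)$ and cost $dL_i$, and take $f(w,0,0)=\alpha_w$. Here and below, letters with $d=1$ and infinite LLR are omitted, and $0\cdot\infty=0$. Since nonzero $\alpha_w$ are at least $2^{-n}$, Lemma~\ref{lem:dp} computes $U(\bL,t)$ and $U(\bL,0^-)$ within a factor $e^\theta$ in polynomial time. The same accuracy carries over to $\varphi_0,\varphi_1,\varphi_2$, which are concave nondecreasing functions of these quantities and vanish at zero.

\begin{lem}\label{lem:est}
Let $W$ be as in Theorem~\ref{thm:alg}. Let $b$ map the outputs into $\{0,\dots,J\}$, let $\eta$ be an integer, and let $\mathcal E=\{\by:\sum_ib(y_i)=\eta\}$. Let $\varphi$ be $\varphi_0$, $\varphi_1$ or $\varphi_2(\cdot,t)$. Then $\E[\ind_{\mathcal E}\varphi]$ can be estimated within a factor $e^{\theta}$, with probability at least $1-\beta$, in time polynomial in $J$ and the parameters of Theorem~\ref{thm:alg}.
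\end{lem}

\begin{proof}
Set $t=0$ in the first two cases, and write $U=U(\bL,t)$. In all cases,
\begin{equation}\label{eq:phi}
\tfrac12\min\{1,U\}\le\varphi\le\min\{1,U\}.
\end{equation}

\emph{Step 1: a finite family.} Let $\Gamma$ be the set of functions
\[
g(y)=\Bigl\lceil\frac n{1+e^{sL(y)-a}}\Bigr\rceil\in\{1,\dots,n\},\qquad (a,s)\in\mathbb R^2,
\]
defined on the outputs with finite LLR. The function $g$ depends only on the face that contains $(a,s)$ in the arrangement of the lines $a-sL(y)=\log\frac k{n-k}$, $1\le k<n$. There are fewer than $nq$ lines. So $|\Gamma|=O(n^2q^2)$, and $\Gamma$ can be listed in polynomial time. Define
\[
j_g(y,1)=\Bigl\lceil n\log\frac{n+1}{g(y)}\Bigr\rceil,\qquad
j_g(y,0)=\Bigl\lceil n\log\frac{n+1}{n+1-g(y)}\Bigr\rceil,
\]
and put $j_g(y,0)=0$ if $L(y)=\infty$. For a set $A$ of positions with finite LLR, let
\[
Q_g(A|\by)=\exp\Bigl(-\frac1n\sum_ij_g\bigl(y_i,\ind\{i\in A\}\bigr)\Bigr).
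\]
This is between $e^{-1}$ and $1$ times the probability of $A$ under the product law with parameters $g(y_i)/(n+1)$. In particular, $\sum_AQ_g(A|\by)\le1$.

For $\pi\in(0,1)$, the number $\hat\pi=\lceil n\pi\rceil/(n+1)$ satisfies $\hat\pi\ge\frac n{n+1}\pi$ and $1-\hat\pi\ge\frac n{n+1}(1-\pi)$. Rounding the parameters in Lemma~\ref{lem:prod} therefore costs at most another factor $e$. Put $K=12n^3\ge e^2n^2(n+1)$. For every $\by$ and every $w\ge1$ such that $\cS_w=\{A:|A|=w,\ L_A\le t\}$ is nonempty, we obtain some $g\in\Gamma$ with
\begin{equation}\label{eq:cover}
Q_g(A|\by)\ge\frac1{K|\cS_w|}\qquad\text{for all }A\in\cS_w.
\end{equation}

\emph{Step 2: an envelope.} Define
\[
V(\by)=\sum_{g\in\Gamma}\ \sum_{A:\,L_A\le t}\min\{\alpha_{|A|},Q_g(A|\by)\}.
\]
For each $g$, the inner sum is at most $U$ and at most $1$. On the other hand, by \eqref{eq:cover}, the sets of size $w$ contribute at least $\min\{\alpha_w|\cS_w|,1/K\}$ to $V$. Since $U=\sum_w\alpha_w|\cS_w|$, it follows that
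\begin{equation}\label{eq:env}
K^{-1}\min\{1,U\}\le V\le|\Gamma|\min\{1,U\}.
\end{equation}

\emph{Step 3: sampling.} For each $g$, apply Lemma~\ref{lem:dp} with accuracy parameter $1$. The letters are the pairs $(y,d)$ with $W(y|0)>0$ and $d\in\{0,1\}$. Such a letter has weight $W(y|0)$, label $(d,j_g(y,d),b(y))$ and cost $dL(y)$. Take
\[
f(w,j,\eta')=\min\{\alpha_w,e^{-j/n}\}\,\ind\{\eta'=\eta\},
\]
with $\alpha_w=0$ for $w>n$. Let $\hat F_g$ be the resulting number and put $T=\sum_g\hat F_g$. Then
\begin{equation}\label{eq:T}
\E[\ind_{\mathcal E}V]\le T\le e\,\E[\ind_{\mathcal E}V].
\end{equation}
If $T=0$, the required expectation is zero. Otherwise choose $g$ with probability $\hat F_g/T$ and run its sampler. This returns the output vector $\by$ with probability exactly $W^n(\by|0)\ind_{\mathcal E}(\by)V(\by)/T$.

Set $X=T\varphi/V$, evaluated at the returned vector, and set $X=0$ if the sampler aborts. By \eqref{eq:phi}, \eqref{eq:env} and \eqref{eq:T},
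\[
\E X=\E[\ind_{\mathcal E}\varphi],\qquad 0\le X\le KT\le2eK|\Gamma|\,\E X .
\]
By the multiplicative Chernoff bound, the mean of $O(n^5q^2\theta^{-2}\log(1/\beta))$ independent copies of $X$ is within a factor $e^{\theta/2}$ of $\E X$, with probability at least $1-\beta$. Finally, Lemma~\ref{lem:dp}, applied with $\by$ fixed, computes both $\varphi$ and $V$ within a factor $e^{\theta/4}$. Using these values changes each sample, and hence the mean, by a factor of at most $e^{\theta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to obtain an estimate within a factor $e^{c\theta}$ for an absolute constant $c$. We can then multiply it by $e^{c\theta}$ and rescale $\theta$. For $B_0$ and $B_1$, apply Lemma~\ref{lem:est} with $b=0$ and $\eta=0$.

For $B$, put $r_0=n\log(1+1/p_0)$ and $b(y)=\lfloor nh(L(y))/\theta\rfloor\le r_0/\theta$. Then $\tilde H=\frac\theta n\sum_ib(Y_i)$ satisfies $H-\theta\le\tilde H\le H$. Define $\tilde D_k$ like $D_k$, with $\tilde H$ in place of $H$. Since $\varphi_k$ is nondecreasing in $t$,
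\begin{equation}\label{eq:sand}
e^{-\theta}D_k(r)\le\tilde D_k(r)\le D_k(r+\theta).
\end{equation}
Let
\[
\tilde B=\sum_{j\ge1}\bigl(e^{-(j-1)\theta}-e^{-j\theta}\bigr)\min\{\tilde D_1(j\theta),\tilde D_2(j\theta)\}.
\]
By \eqref{eq:sand} and the monotonicity of $D_k$,
\[
e^{-\theta}B\le\tilde B\le\int_0^\infty e^{-r}\min\{D_1,D_2\}(r+2\theta)\,dr\le e^{2\theta}B .
\]

We have $H\le r_0$, and by \eqref{eq:flip} also $H+L_A\le r_0$ whenever $L_A$ is finite. So $\tilde D_k(r)$ is constant for $r\ge r_0$, and only $\lceil r_0/\theta\rceil$ values of $j$ need to be considered. For each of them,
\[
\tilde D_k(j\theta)=\sum_{\eta=0}^{nj}e^{\theta\eta/n}\,
\E\Bigl[\ind\Bigl\{\sum_ib(Y_i)=\eta\Bigr\}\,\varphi_k\bigl(\bL,j\theta-\theta\eta/n\bigr)\Bigr].
\]
There are polynomially many expectations in all. Estimate each by Lemma~\ref{lem:est}, dividing the failure probability $\beta$ among them. Nonnegative combinations and minima preserve relative accuracy, so we obtain $\tilde B$ within a factor $e^\theta$.
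\end{proof}

Without randomization, the construction still gives a bound with a guaranteed loss.

\begin{cor}[Deterministic bound]
For $W$ as in Theorem~\ref{thm:alg}, a number $B'$ with $P_e\le B_0\le B'\le O(n^5q^2)B_0$ can be computed deterministically in time polynomial in $n$, $q$ and $\log(1/p_0)$.
\end{cor}

\begin{proof}
Take $b=0$, $\eta=0$, $t=0$ and $B'=KT$, and apply \eqref{eq:env} and \eqref{eq:T}.
\end{proof}

\begin{cor}[Continuous outputs]\label{cor:cont}
Let a BMS channel satisfy $P(L_1\le-\gamma)\ge\gamma$ for a given $\gamma\in(0,\frac12]$. Suppose that, at unit cost, one can compute the probability that $L_1$ lies in an interval, and sample $L_1$ conditioned on that interval. Then $B_0$ and $B_1$ can be evaluated with the guarantee of Theorem~\ref{thm:alg} in time polynomial in $n$, $1/\gamma$, $1/\theta$ and $\log(1/\beta)$.
\end{cor}

\begin{proof}
We first show that
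\begin{equation}\label{eq:repair}
\E\min\{1,U(\bL,\gamma)\}\le(1+n/\gamma)B_0 .
\end{equation}
Let $U_i=\ind\{L_i>0\}\sum_{A\ni i:\,L_A\le\gamma}\alpha_{|A|}$. A set with positive sum has a positive entry, so $U(\bL,\gamma)\le U(\bL,0)+\sum_iU_i$. Obtain $\bL'$ from $\bL$ by resampling $L_i$. With probability at least $\gamma$, independently of $\bL$, the new entry is at most $-\gamma$. In that case $U(\bL',0)\ge U_i$. Hence $\gamma\,\E\min\{1,U_i\}\le B_0$, and \eqref{eq:repair} follows.

If all LLRs are at most $-\gamma$, then $\varphi_1=1$. So $B_1\ge\gamma^n$. Put $\Lambda=\log(n/(\theta\gamma^n))$. Split $[-\Lambda,n\Lambda]$ into cells of length at most $\gamma/n$, and add the cell $(n\Lambda,\infty]$. This gives $q=O(n^2\Lambda/\gamma)$ cells. Discard the values below $-\Lambda$, which have probability at most $e^{-\Lambda}$ by \eqref{eq:sym}. Discard also the cells of probability less than $p_0=\theta\gamma^n/(nq)$. Some entry of $\bL$ is discarded with probability at most $2\theta\gamma^n$. Omitting this event thus reduces $B_k$ by a fraction of at most $2\theta$.

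For the remaining values, let $\tilde L_i$ be the left endpoint of the cell of $L_i$, or $\infty$ for the last cell. A set with an entry in the last cell has positive sum. Therefore
\[
U(\bL,0)\le U(\tilde\bL,0)\le U(\bL,\gamma).
\]
The envelope and the sampler in Lemma~\ref{lem:est} use no relation between the weights of the symbols and their LLR values. Nor do they need the weights to sum to one. Apply them to the retained cells with values $\tilde L$, taking $b=0$, $\eta=0$ and $t=0$. Draw each $L_i$ within its sampled cell, and set $X=T\varphi_k(\bL)/V$.

The mean of $X$ is the restricted expectation of $\varphi_k$, which is at least $B_0/4$. By \eqref{eq:env}, \eqref{eq:T} and \eqref{eq:repair},
\[
0\le X\le KT\le eK|\Gamma|(1+n/\gamma)B_0 .
\]
The proof is completed as in Lemma~\ref{lem:est}, after rescaling $\theta$.
\end{proof}

Corollary~\ref{cor:cont} applies to the Gaussian channel at any fixed noise level. By Remark~\ref{rem:tsb}, the bounds it evaluates there are at least as tight as the TSB. The last result explains why we approximate.

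\begin{prop}\label{prop:hard}
When the rational transition probabilities of a finite BMS channel are part of the input, computing $B_0$ exactly is \#P-hard under polynomial-time Turing reductions, even for repetition codes.
\end{prop}

\begin{proof}
For a repetition code, $B_0=P(\sum_iL_i\le0)$. Counting the perfect matchings of a graph is \#P-hard \cite{val}. Take a graph with $2m\ge4$ vertices. By adding an isolated edge if necessary, assume that $m$ is even. Put $n=m+1$.

Assign the first $2m$ primes to the vertices. For an edge $j$, let $r_j$ be the product of the primes at its ends. For an extra index $*$, let $r_*$ be the product of all the primes. Give each index $j$ two outputs, with
\[
W(\pm j|0)=r_j^{\pm1}/R,\qquad R=\sum_j(r_j+r_j^{-1}).
\]
Their LLRs are $\pm2\log r_j$.

In an output vector, let $\nu_j$ be the number of symbols $+j$ minus the number of symbols $-j$. The LLR sum vanishes if and only if $\nu_*+\sum_{j\ni v}\nu_j=0$ for every vertex $v$, the sum being over the edges at $v$. In that case $\sum_{j\ne*}\nu_j=-m\nu_*$. Since $n$ is odd, $\nu_*\ne0$. Moreover,
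\[
n\ge|\nu_*|+\sum_{j\ne*}|\nu_j|\ge(m+1)|\nu_*|.
\]
So the index $*$ occurs exactly once, and the other $m$ symbols have the opposite sign and form a perfect matching. If there are $\mathcal M$ perfect matchings, there are thus $2\,n!\,\mathcal M$ vectors with zero sum, each of probability $R^{-n}$.

Now multiply $r_*$ by $1+\zeta$, where $\zeta=R^{-n}/(8n)$, and renormalize. Each LLR sum changes by at most $2n\zeta=R^{-n}/4$. An originally nonzero sum is twice the logarithm of a ratio of distinct positive integers not exceeding $r_*^n$. Its magnitude is at least $r_*^{-n}>R^{-n}$, so it keeps its sign. Exactly half of the zero sums become positive. Each symbol probability changes by a factor of at most $(1+\zeta)^2$, so the output law moves by at most $2n\zeta$ in total variation. Hence $R^n$ times the decrease in $B_0$ is within $\frac14$ of $n!\,\mathcal M$. Both channels have descriptions of polynomial length, and the two evaluations determine $\mathcal M$.
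\end{proof}

\section{Numerical Results}

We compare the bounds on the BSC as $\varepsilon\to0$. For minimum distance $d$, each bound is a constant times $\varepsilon^j$, where $j=\lceil d/2\rceil$, plus terms of higher order. The table lists these constants. The third code is one of those studied in \cite{pdbe}.

\begin{center}
\begin{tabular}{llrrrr}
\hline
Code & Spectrum used & $B_0$ & $B_1$ (rounded) & $B$ & $P_e$\\
\hline
Extended Hamming $(8,4,4)$ & $S_4=14$ & 28 & 23.3 & 21 & 21\\
Extended Golay $(24,12,8)$ & $S_8=759$ & 10626 & 9563.4 & 8855 & 8855\\
BCH $(127,113,5)$ & $S_5=16002$, $S_6=325374$ & 333375 & 331066.0 & 325120 & 325120\\
\hline
\end{tabular}
\end{center}

In \eqref{eq:bsc}, the first two codes have $u(2,2)=3$ and $u(4,4)=5$, respectively. The BCH code has $u(3,2)=0.48$ and $u(2,3)=u(3,3)=20$. Its constant for $B$ is therefore $\frac{20}{21}\bigl[\binom{127}2+\binom{127}3\bigr]=325120$.

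The last column follows by counting cosets. Those with no word of weight less than $j$ number $7$, $1771$ and $8255$, respectively. Each accounts for at most one corrected pattern of weight $j$. Subtracting these numbers from $\binom nj$ gives lower bounds equal to the constants for $B$. Thus $B/P_e\to1$ for all three codes, while $B_0/P_e$ and $B_1/P_e$ have limits greater than one.

\section{Discussion}

Counting the cosets that meet a likelihood ball gives a spectrum bound that is never looser than the extended Poltyrev bound and holds for every output alphabet. For finite alphabets, both bounds can be approximated to any relative accuracy in randomized polynomial time, without enumerating types.

Since $B\ge B_0/2$, the error exponent is that of \cite{pdbe}. We claim no comparison with typical-pairs decoding \cite{aji}, or with the second-order refinements of the TSB studied in \cite{ts}. The polynomial in Theorem~\ref{thm:alg} has a large degree, which we have not optimized, and the algorithm has not been implemented. We do not know whether a deterministic algorithm can achieve the same guarantee.

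\end{document}
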